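# ON THE CAPACITY OF RATIONAL CHANNELS

Claude

*Autonomous unpublished manuscript*

**Summary—** A discrete memoryless channel is called rational if its transition probabilities are rational numbers. We determine which numbers are capacities of such channels. For every $m\ge4$, the capacities of the rational channels with $m$ inputs and any finite number of outputs are exactly the logarithms of the real algebraic numbers in $[1,m]$. The cases $m=2,3$ remain open. We also show that a positive number and a positive probability vector are the capacity and optimal output distribution of a rational channel, after a splitting of the outputs into equally likely copies, if and only if an invariant of Dehn's type vanishes. Finally, we determine the possible values of a single optimal output probability, and of a uniquely determined optimal input probability.

---

Let $P=[p_{ij}]$ be an $m\times n$ stochastic matrix with rows $p_i$ and no zero column, and put $r_i=\sum_jp_{ij}\log p_{ij}$, with natural logarithms. Eisenberg (Ref. 5) proved that a probability vector $y$ is an optimal input, and $C$ the capacity, if and only if $q=yP$ is positive and

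$$D(p_i\|q)=r_i-\sum_jp_{ij}\log q_j\le C\quad\text{for all } i,\ \text{ with equality when }y_i>0. \tag{1}$$

He also proved that all optimal inputs give the same $q$. His example has the rows $(\frac12,\frac12)$, $(\frac13,\frac23)$, $(\frac38,\frac58)$, and its solution is surprisingly simple:

$$q=\frac{(729,\,1024)}{1753},\qquad C=\log\frac{1753}{1728}.$$

(The optimal input is $(868,885,0)/1753$, which corrects the vector printed in Ref. 5.)

Part of this is easily explained. When $P$ is rational, exponentiating (1) and clearing denominators gives polynomial conditions over $\mathbb Q$ on $y$, $q$ and $e^C$. They determine $q$ and $e^C$ uniquely, so these are algebraic by the Tarski–Seidenberg theorem. We ask the converse question: *which* algebraic numbers occur?

**Theorem 1:** Let $m\ge4$. A real number $C$ is the capacity of a rational channel with $m$ inputs if, and only if, $e^C$ is algebraic and $1\le e^C\le m$.

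The proof is given in the appendix. It yields no bound on the number of outputs.

Earlier work starts from the channel and asks about its solution. Muroga (Ref. 11; see also Ref. 7) solved (1) explicitly for invertible $P$ when all inputs are used. For rational $P$ his formula makes $e^C$ a sum of radicals. The closest results are those of Liang (Ref. 9), who showed that optimal inputs do not in general admit an algebraic solution, and of Boche, Schaefer and Poor (Ref. 3), who showed that a binary symmetric channel with rational crossover probability in $(0,\frac12)$ has a transcendental capacity in bits. We know of no earlier description of the numbers that occur. A model for the question is Lind's theorem (Ref. 10) that the entropies of mixing shifts of finite type are the logarithms of the Perron numbers. In Theorem 1, by contrast, the conjugates of $e^C$ are unrestricted.

The optimal output distribution is restricted, and we now describe how. Let $L\subset\mathbb R$ be the rational span of the logarithms of the primes. We use the following form of the separation theorem.

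(S) Let $t$ be a vector and $\mathcal S$ a subset of a finite-dimensional rational vector space. Suppose that every nonzero real-valued $\mathbb Q$-linear functional which is nonnegative on $\mathcal S$ is positive at $t$. Then $t$ is a nonnegative rational combination of elements of $\mathcal S$.

Indeed, $t$ is interior to the real cone generated by $\mathcal S$, and a feasible rational linear program has a rational solution.

The next lemma rests on the classical idea that a one-sided inequality forces an additive function to be a logarithm (compare Ref. 4).

**Lemma 1:** Every positive $\delta\in L$ equals $\sum_{t=1}^N u_t\log(Nu_t)$ for some $N$ and some rational probability vector $u$. Any multiple of $N$ serves as well.

**Proof:** Let $\Gamma$ be the multiplicative group generated by $2$, $3$ and the primes needed to express $\delta$. Apply (S), in $\mathbb Q\times\mathbb Q\log\Gamma$, to the vectors $(x-1,\,x\log x)$ with $x\in\Gamma$ and to the target $(0,\delta)$. A nonnegative functional consists of a number $c$ and a homomorphism $\lambda:\Gamma\to\mathbb R$ with $x\lambda(x)\ge c(x-1)$. Using both $x$ and $1/x$ we get

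$$c(1-1/x)\le\lambda(x)\le c(x-1).$$

So $c\ge0$, and the homomorphism $\lambda-c\log$ is $O(\log^2x)$ near $1$. There are $z\in\Gamma$ with $\varepsilon=\log z>0$ arbitrarily small, and a fixed $x\in\Gamma$ equals $z^jz'$ with $j=O(1/\varepsilon)$ and $|\log z'|\le\varepsilon$. Hence $\lambda=c\log$. A nonzero functional therefore has the value $c\delta>0$ at the target.

We obtain finitely many rationals $c_x\ge0$ with $\sum c_x(x-1)=0$ and $\sum c_xx\log x=\delta$. Take an integer $R\ge\sum c_x$. Let a random variable equal $x$ with probability $c_x/R$, and $1$ with the remaining probability. The product $X$ of $R$ independent copies has $\mathbf EX=1$ and $\mathbf EX\log X=\delta$. Realize $X$ on $N$ equally likely points and put $u=X/N$. ∎

**Theorem 2:** Let $C>0$, and let $q$ be a positive probability vector. The following are equivalent.

(a) For some $N$ there is a rational channel of capacity $C$ whose optimal output distribution is obtained by splitting each $q_j$ into $N$ equal parts.

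(b) In $\mathbb R\otimes_{\mathbb Q}(\mathbb R/L)$,

$$\sum_j q_j\otimes(C+\log q_j)=0. \tag{2}$$

The left side of (2) is built like the Dehn invariant $\sum(\text{length})\otimes(\text{angle})$ of a polyhedron. Such formal entropies are known from scissors congruence and the additive dilogarithm (Refs. 2, 12). The splitting cannot be omitted: for rational $q$, (2) says only that $C\in L$, which allows $C>\log n$.

**Proof:** Splitting does not change the left side of (2). For a rational channel, (1) shows that this side equals $\sum_iy_i\otimes r_i$, which vanishes because $r_i\in L$.

Conversely, write $q=\sum_l\theta_lv_l$ with rational vectors $v_l$ and real numbers $\theta_l$ independent over $\mathbb Q$. By (2), $\sum_jp_j(C+\log q_j)\in L$ for every rational $p$ in the span of the $v_l$. In this span choose positive rational probability vectors $p_1,\dots,p_m$ with $q$ in their convex hull, say $q=\sum y_ip_i$, and so close to $q$ that $\delta_i=C-D(p_i\|q)>0$. Then $\delta_i\in L$. Lemma 1 gives vectors $u^{(i)}$ for the $\delta_i$, with a common $N$.

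Let the input $(i,s)$ produce the output $(j,t)$ with probability $p_{ij}u^{(i)}_{t-s}$, where $s,t\in\mathbb Z/N$. The input distribution $y_i/N$ gives the output distribution $q_j/N$. Every row has divergence $D(p_i\|q)+\delta_i=C$ from it, so (1) holds. ∎

If the number of inputs is left free, Theorem 2 gives the set of capacities quickly, and independently of the appendix.

**Corollary 1:** For every real algebraic $K>1$, some rational channel has capacity $\log K$.

**Proof:** Choose $\theta\in F=\mathbb Q(K)$ close to $1$, with $\sigma\theta$ close to $-2$ for every other embedding $\sigma:F\to\mathbb C$. Then $\theta$ generates $F$. Apply (S) in $F\times F$ to the vectors $(\theta^j,j\theta^j)$, $j\in\mathbb Z$. A nonnegative functional gives a sequence

$$u_j=\sum_\sigma(a_\sigma+b_\sigma j)(\sigma\theta)^j\ge0\qquad(j\in\mathbb Z).$$

If a term with $\sigma\ne\mathrm{id}$ were present, $\sum_{j\ge0}u_jt^j$ would have radius of convergence near $\frac12$ and no singularity at the positive point of its circle of convergence. This contradicts Pringsheim's theorem. So $u_j=(a+bj)\theta^j$, whence $b=0$, and a nonzero functional is positive at $(K,0)$.

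Thus $\sum c_j\theta^j=K$ and $\sum jc_j\theta^j=0$ for finitely many positive rationals $c_j$. For $q_j=c_j\theta^j/K$, the left side of (2) is $(\sum jq_j)\otimes\log\theta=0$. ∎

The restriction on $q$ has a concrete consequence: *the optimal output distribution of a rational channel has no positive Galois conjugate other than itself.* Suppose $q'$ is a positive conjugate. Conjugating the exponentiated equalities in (1) shows that $\sum_jp_{ij}\log(q_j'/q_j)$ has the same value for all $i$ with $y_i>0$. Both $q$ and $q'$ lie in the affine span of these rational rows. Hence $\sum_j(q'_j-q_j)\log(q'_j/q_j)=0$, and $q'=q$. For instance, $(5+\sqrt2,\,5-\sqrt2)/10$ never occurs. Single probabilities are subject to no such restriction.

**Corollary 2:** Every algebraic number in $(0,1)$ is an optimal output probability of a rational channel. Every algebraic number in $(0,1-1/e)$ is the probability which all optimal inputs of some rational channel assign to one symbol.

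Such probabilities must be algebraic, again by Tarski–Seidenberg. The second range is best possible, since all optimal input probabilities are below $1-1/e$ when $C>0$ (Ref. 9).

**Proof:** Take a rational channel of capacity $\log K$ with an optimal input $y$, and a rational $s\in(0,1)$. Erase its output with probability $1-s$, and add an input which is always erased. For $0<t<1$, the input $(1-t,\,ty)$ satisfies (1) when

$$K=\frac{t}{(1-st)(1-s)^{(1-s)/s}}. \tag{3}$$

The erasure has probability $1-st$, so $t$ is the same for all optimal inputs. By Corollary 1, any algebraic $t$ is attainable provided the right side of (3) exceeds $1$. For given $t>1/e$ this holds for small $s$. For a given value of $1-st$ it holds when $s$ is chosen to make $t$ close to $1$. ∎

We do not know whether Theorem 1 holds for $m=2$ or $3$. With two inputs and $y=(\theta,1-\theta)$, subtracting the two equations (1) gives a multiplicative relation, modulo rational numbers, among rational translates of $\theta$. For a prescribed algebraic $\theta$, finding such relations leads to difficult questions on smooth values of polynomials (Ref. 1). The appendix avoids these by choosing $y$ at random.

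## APPENDIX

It suffices to realize each algebraic $K\in(1,4)$ with four inputs. Indeed, the cases $K=1$ and $K=m$ are trivial. For $1<K<m$, choose a rational $s\in(0,1]$ with $m-3<K^{1/s}<m$, and realize $K^{1/s}-(m-4)$ with four inputs. Adjoining $m-4$ noiseless symbols adds $m-4$ to $e^C$. Erasing the output with probability $1-s$ then multiplies $C$ by $s$.

Fix an algebraic $K\in(1,4)$. Choose a positive nonsquare $\theta\in\mathbb Q(K,\sqrt[3]2)$ which is negative at all other real places, and let $F=\mathbb Q(K,\sqrt[3]2,\sqrt\theta)$. This field has exactly two real places, the given one $\tau_0$ and another, $\tau_1$. Let $d=[F:\mathbb Q]$, $A=F\otimes\mathbb R$ and $\mathbf 1=(1,1,1,1)$.

We shall find a linear map $\Lambda':\mathbb Q^4\to F$, with positive coefficients and $\Lambda'(\mathbf 1)=K$, together with finitely many positive rational vectors $a'$ and positive rational weights $w(a')$, such that

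$$\sum w(a')\,a'=\mathbf 1,\qquad \sum w(a')\,a'_i\log\frac{a_i'}{\Lambda'(a')}=0\quad(i=1,\dots,4). \tag{4}$$

Write $\Lambda'(a)=K\sum y_ia_i$. The channel with columns $w(a')a'$ and input $y$ then satisfies (1) with $C=\log K$.

Lemma 2 deals with (4) at the archimedean places of $F$. Lemma 3 supplies columns for which $a'_1,\dots,a_4'$ and $\Lambda'(a')$ all split into small factors. A separation argument then cancels the factors. Collecting relations among smooth numbers is the idea of the number field sieve, which Lee and Venkatesan (Ref. 8) made rigorous by a randomization. Our treatment of small primes is the "$W$-trick" of Ref. 6.

**Lemma 2:** There are a real-linear map $\Lambda=(\Lambda_\tau):\mathbb R^4\to A$, with $\Lambda(\mathbf 1)=K$ and $\Lambda_{\tau_0}(a)=\frac K4\sum a_i$, and a finite set $\mathcal T$ of positive vectors $a$, with $\sum a_i=4$ and $\Lambda(a)$ invertible, having the following properties. The $a\in\mathcal T$ with $\Lambda_{\tau_1}(a)<0$ span $\mathbb R^4$. For some $c_0>0$, every function

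$$\Xi(a)=\ell(a)+\sum_{i,\tau}\beta_{i\tau}\,a_i\log\frac{a_i}{|\Lambda_\tau(a)|},\qquad \ell\text{ linear},\ \ \ell(\mathbf 1)=0, \tag{5}$$

satisfies $\min_{\mathcal T}\Xi\le-c_0\|(\ell,\beta)\|$. Here $\tau$ runs over the archimedean places.

**Proof:** By homogeneity and compactness, the inequality will follow if $\Xi\ge0$, wherever it is defined in the open orthant, implies $(\ell,\beta)=0$. We arrange this one place at a time, using the following remark.

(I) Suppose $\Lambda_\tau$ is not proportional to any $a_i$, to any other form in (5), or to the conjugate of one. If $\Xi$ vanishes on an open set, then all $\beta_{i\tau}$ vanish.

To see this, restrict to a generic line and continue analytically around the zero of $\Lambda_\tau$.

For $\tau_0$, the function $\sum_ia_i\log(a_i/\Lambda_{\tau_0}(a))$ takes both signs, because $1<K<4$. It therefore has integral zero against some permutation-invariant measure with a smooth nonnegative density, nonzero and compactly supported in the open orthant. By symmetry this measure annihilates every $\Xi$ involving only $\tau_0$. So a nonnegative $\Xi$ vanishes on an open set, and (I) applies.

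Suppose the property holds for the places treated so far. Then $0$ is interior to the convex hull of finitely many evaluation functionals $\Xi\mapsto\Xi(a)$. Replacing these points by small bumps, we obtain a measure $\mu\ge0$, with smooth density compactly supported in the open orthant, which annihilates all the earlier $\Xi$. We scale it so that $\int a\,d\mu=\mathbf 1$. For a nonzero real or complex linear form $\chi$ put

$$U(\chi)=\Big(\int a_i\log\frac{|\chi(a)|}{a_i}\,d\mu\Big)_{i=1}^4 .$$

This is continuous in $\chi$, and $U(s\chi)=U(\chi)+\log|s|\cdot\mathbf 1$.

Fix a real form $\chi_0(a)=\sum\chi_{0i}a_i$ of norm one with $\chi_0(\mathbf 1)=0$. By (I), the function $\sum\chi_{0i}a_i\log(|\chi_0(a)|/a_i)$ does not agree with an earlier $\Xi$ on any ball. So a small change of the density, preserving its other properties, makes $\chi_0(U(\chi_0))\ne0$.

Let $\tau$ be a new place. Let $\chi$ range over the forms of norm one vanishing at $\mathbf 1$, real or complex according as $\tau$ is. They form a sphere $S^2$ or $S^5$. Put $\Lambda^\chi(a)=R\chi(a)+\frac{\tau K}{4}\sum a_i$. As $R\to\infty$,

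$$R^{-1}\Lambda^\chi\big(U(\Lambda^\chi)\big)\longrightarrow\chi(U(\chi))\quad\text{uniformly}.$$

Multiplying $\chi$ by a scalar of modulus one multiplies the limit by that scalar. In the real case the left side therefore changes sign for large $R$. In the complex case it winds once around $0$ along the circle $e^{it}\chi_0$, which is contractible in $S^5$. In both cases it vanishes at some $\chi$, and we take $\Lambda_\tau=\Lambda^\chi$.

For large $R$, the vector $u=U(\Lambda_\tau)=\log R\cdot\mathbf 1+O(1)$ is positive. It is a zero of $\Lambda_\tau$ and of no earlier form, so (I) applies to $\Lambda_\tau$. Suppose now that $\Xi\ge0$. Letting $a\to u$ gives $\sum_i\beta_{i\tau}u_i\ge0$, while

$$0\le\int\Xi\,d\mu=-\sum_i\beta_{i\tau}u_i .$$

So $\Xi$ vanishes on an open set, and (I) and the induction hypothesis give $(\ell,\beta)=0$.

Finally, $\Lambda_{\tau_1}$ has a zero in the open orthant, so it is negative on an open subset. We add four independent points of that subset to $\mathcal T$. ∎

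We next specify how the columns are to factor. Let $E$ be the Galois closure of $F$, with group $G$. From now on $n=[E:\mathbb Q]$. The field $E$ is totally complex, so $E\otimes\mathbb R=\mathbb C^{n/2}$, and $G$ acts by permuting and conjugating coordinates. Write $\operatorname{Log}\omega=(\log|\omega_j|)_j$.

Let $\mathcal O=\mathbb Z^4\times O_F$, a ring of rank $D=4+d$. Fix $g\in O_F$ with $\tau_0g>0>\tau_1g$, put $N=|N_{F/\mathbb Q}\,g|$, and define three elements of $\mathcal O$:

$$\gamma_1=(\mathbf 1,1),\qquad\gamma_2=(\mathbf 1,g),\qquad\gamma_3=(N\mathbf 1,N/g).$$

A *test* is a pair $(a,l)$ with $a\in\mathcal T$, where $l=1$ if $\Lambda_{\tau_1}(a)>0$ and $l\in\{2,3\}$ otherwise. Its *target* is $z^0=(a,\Lambda(a))$. Thus $z^0/\gamma_l$ is positive at every real place.

Let $k\ge4$. Take a set $S$ of slots arranged in $D$ blocks, each with one *leading* slot and $k$ *ordinary* slots. For $\omega=(\omega_s)_{s\in S}$ with entries in $\mathbb C^{n/2}$, define $\Pi(\omega)\in\mathbb R^4\times A$ as follows. For $i\le4$, its $i$th component is $N_{E/\mathbb Q}$ of the product over block $i$. Its last component is $N_{E/F}$ of the product over the last $d$ blocks. Every component is homogeneous of degree $n(k+1)$.

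Let $\eta,\eta',\eta_1,\eta_2,\dots$ be independent random elements of $\mathbb C^{n/2}$, whose coordinates are independent and share a smooth, rotation-invariant density with compact support in $\mathbb C^\times$. For $u\in\mathbb R^{n/2}$ let $\varphi_u$ be the density of $e^u\eta/\eta'$. Let $\psi$ be a density of the same kind as that of $\eta$, under which $\operatorname{Log}$ has mean zero, and with $\varphi_u=O(\psi)$ for $|u|\le1$. These choices do not depend on $k$.

The *model* of a test is the following random tuple with independent blocks. In each block the leading entry $\omega_0$ has density $\psi$, and $\rho$ is a uniformly chosen $k$th root of $\omega_0$. The ordinary entries are

$$\omega_s=h\rho^{-1}\eta_s/\eta_{s+1}\qquad(1\le s\le k,\ \ \eta_{k+1}=\eta_1).$$

Here $h$, in $\mathbb R_{>0}$ or $A^\times$, is a fixed $(nk)$th root of the component of $z^0/\gamma_l$ to which the block belongs. Then $\gamma_l\Pi(\omega)=z^0$. Any two entries have a smooth joint density $p_{ss'}$. Given the leading entries, an ordinary entry has density

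$$\varphi_u,\qquad u=\operatorname{Log}h-k^{-1}\operatorname{Log}\omega_0=O(1/k). \tag{6}$$

For positive integers $W$ and $Y$, put $\mathcal Z=1+WO_E$ and $M=Y^{n(k+1)}$, and let $c$ be the covolume of $(W/Y)O_E$.

**Lemma 3:** Given $k\ge4$ and $\varepsilon>0$, there are a $W$ and arbitrarily large $Y$ with the following property. There is a linear map $\Lambda':\mathbb Q^4\to F$, within $\varepsilon$ of $\Lambda$ and with $\Lambda'(\mathbf 1)=K$, and for each test there is a random $\zeta\in\mathcal Z^S$, taking finitely many values, such that always

$$\gamma_l\Pi(\zeta)=(a',\Lambda'(a'))\quad\text{with}\quad|a'/M-a|<\varepsilon, \tag{7}$$

and, for all $s\ne s'$,

$$\sum_{\xi,\xi'\in\mathcal Z}\big|\Pr(\zeta_s=\xi,\ \zeta_{s'}=\xi')-c^2p_{ss'}(\xi/Y,\xi'/Y)\big|<\varepsilon. \tag{8}$$

**Proof:** *Smoothing.* In each block of each model, multiply one ordinary entry by an independent factor whose density is smooth, positive at $1$, and concentrated near $1$. The tuple now has a smooth density $\Omega$, compactly supported on tuples with invertible entries. This is because it is the image of such a density under a surjective homomorphism of Lie groups.

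For the same reason $z=\gamma_l\Pi(\omega)$ has a smooth density $p(z)$, with $p(z^0)>0$, and $(\omega_s,\omega_{s'},z)$ has a smooth density $p(\cdot,z)$. Here $\mathcal O$ is given covolume one. Put $p^0=p(\cdot,z^0)$. Since $z$ depends only on the new factors, we can make $p^0/p(z^0)$ uniformly as close to $p_{ss'}$ as we wish. We fix this choice.

*Small primes.* Let $W$ be divisible by $N$ and by all primes up to a large number $w_0$. On the completion of $\mathcal Z^S$ at the primes dividing $W$, the map $\Pi$ is a homomorphism of compact groups with open image. It carries Haar measure to Haar measure on that image, even when two entries are held fixed. Hence, for a suitable power $W'$ of $W$, the element $\gamma_l\Pi(\zeta)$ lies in the class $\gamma_l \bmod W'$ with a probability $\nu>0$ independent of those two entries, and is uniformly distributed in the completion of that class.

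*The random map.* Let $\kappa=(\mathbf 1,K)$, and let $Y\to\infty$ through integers with $Y\kappa\in W'\mathcal O$. Put $T=Y^n$. Let $\Theta_0$ map $\mathbb R^3$ isomorphically onto $\{(a,\Lambda(a)):\sum a_i=0\}$. Each target then has the form $z^0=\kappa+\Theta_0t$.

Fix a basis of $\mathcal O$ and a small $\delta>0$. Choose $\Theta:\mathbb Z^3\to\mathcal O$ uniformly among the $D\times3$ integer matrices such that every row of $(T/M)\Theta-\Theta_0$ has length less than $\delta$, and $\Theta e_l\equiv\gamma_l\pmod{W'}$ for the unit vectors $e_1,e_2,e_3$. The rational span of $\kappa$ and $\Theta\mathbb Z^3$ is the graph of a map $\Lambda'=\Lambda+O(\delta)$ with $\Lambda'(\mathbf 1)=K$.

For a given test, let $V$ be the set of primitive $v\in\mathbb Z^3$ with $v\equiv e_l\pmod{W'}$ and $|v/T-t|<\delta$. Then $|V|\asymp T^3$. The points $z_v=M\kappa+\Theta v$ lie on the graph and satisfy

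$$z_v\equiv\gamma_l\pmod{W'},\qquad z_v/M=z^0+O(\delta).$$

We draw $\zeta$ with probability proportional to $\Omega(\zeta/Y)$ among the tuples for which $\gamma_l\Pi(\zeta)$ is one of the $z_v$. This gives (7) for small $\delta$.

Fix $s\neq s'$. For $\boldsymbol\xi\in\mathcal Z^2$ put

$$f_{\boldsymbol\xi}(z)=\nu^{-1}(M/W')^D\,c^{|S|-2}\sum\Omega(\zeta/Y),$$

the sum being over the $\zeta$ with $(\zeta_s,\zeta_{s'})=\boldsymbol\xi$ and $\gamma_l\Pi(\zeta)=z$. We shall prove that

$$\limsup_{Y\to\infty}\ \mathbf E_\Theta\ c^2\sum_{\boldsymbol\xi}\Big(\frac1{|V|}\sum_{v\in V}f_{\boldsymbol\xi}(z_v)-p^0(\boldsymbol\xi/Y)\Big)^2=O(\delta+w_0^{-1/2}), \tag{9}$$

with a constant independent of $\delta$ and $W$. Only $\boldsymbol\xi/Y$ in a fixed compact set contribute. So for small $\delta$ and large $w_0$, the inequalities of Markov and Cauchy–Schwarz give a single $\Theta$ for which all the draws are possible and (8) holds for all tests and all pairs of slots.

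*Divisor bounds.* Consider nonzero elements of $O_E$ whose conjugates are all $O(X)$, placed in any given set of slots. At most $X^{o(1)}$ such tuples contribute to $\Pi$ a factor generating a given ideal of $\mathcal O$. This follows from the divisor bound for ideals, since a principal ideal has only $O(\log^nX)$ generators of this size.

Let $\pi_{\boldsymbol\xi}\in\mathcal O$ be the factor contributed by the slots $s,s'$. Its norm is $O(X^{2n})$. If $\boldsymbol\xi$ is uniform on $\gg X^{2n}$ such pairs, then for every positive integer $Q$,

$$\mathbf E\,[\mathcal O:\pi_{\boldsymbol\xi}\mathcal O+Q\mathcal O]\le\sum_{\mathfrak d\supset Q\mathcal O}[\mathcal O:\mathfrak d]\,\Pr(\pi_{\boldsymbol\xi}\in\mathfrak d)\le(QX)^{o(1)}. \tag{10}$$

Indeed, there are $Q^{o(1)}$ ideals $\mathfrak d$, and each contains at most $X^{2n+o(1)}/[\mathcal O:\mathfrak d]$ ideals of norm $O(X^{2n})$.

*Degenerate pairs.* Expand (9) as an average over pairs $v,v'\in V$. Constants in estimates involving powers of $Y$ may depend on $\delta$ and $W$. For $v'\ne\pm v$ write $v\times v'=\Delta w$, with $w$ primitive and $\Delta\ge1$. Since $v$ is primitive, there is an integer $\varrho$ with

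$$\{(x\cdot v,\ x\cdot v'):x\in\mathbb Z^3\}=\{(b,b')\in\mathbb Z^2:b'\equiv\varrho b \bmod\Delta\}. \tag{11}$$

The integer lattice orthogonal to $w$ has covolume $|w|$, so it contains $O(T^4/|w|^2)$ independent pairs of vectors of length $O(T)$. Summing over $w$, we find that

$$\text{the proportion of pairs with }|w|\le T^2/Q\ \text{ is }\ O_{\delta,W}(1/Q). \tag{12}$$

Fix $\alpha>0$, small in terms of $D$. Call a pair degenerate if $v'=\pm v$ or $|w|\le T^2Y^{-\alpha}$.

Since $M^D=Y^{n|S|}$, the divisor bound gives $f_{\boldsymbol\xi}(z)\le Y^{2n+o(1)}$. Also $f_{\boldsymbol\xi}(z)=0$ unless $\pi_{\boldsymbol\xi}$ divides $z$. For the relevant $\boldsymbol\xi$, the norm of $\pi_{\boldsymbol\xi}$ is prime to $W$ and of order $Y^{2n}=o(M/T)$. So the law of $\Theta$ modulo this norm is at most a constant times the uniform law. By (11),

$$\Pr(\pi_{\boldsymbol\xi}\text{ divides both }z_v\text{ and }z_{v'})\ll Y^{-4n}\,[\mathcal O:\pi_{\boldsymbol\xi}\mathcal O+\Delta\mathcal O],$$

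where $\Delta=0$ if $v'=\pm v$. By (10), the quantity

$$I(v,v')=\mathbf E_\Theta\,c^2\sum_{\boldsymbol\xi}f_{\boldsymbol\xi}(z_v)f_{\boldsymbol\xi}(z_{v'})$$

is at most $Y^{o(1)}$ if $v'\ne\pm v$, and at most $Y^{2n+o(1)}$ otherwise. The latter pairs have proportion $O(Y^{-3n})$. The cross terms in (9) are nonpositive, so by (12) the degenerate pairs contribute at most $o(1)$.

*The other pairs.* Here $\Delta\ll Y^\alpha$ and $|v\times v'|\ge T^2Y^{-\alpha}$. By (11), the pair $(z_v,z_{v'})$ is confined to a coset

$$z\equiv\gamma_l \pmod{W'},\qquad z'\equiv\varrho z+z_1\pmod{W'\Delta}, \tag{13}$$

with $z_1$ fixed, on which also $z'\equiv\gamma_l\pmod{W'}$. Prescribing a point of this coset confines each row of $\Theta$ to a progression, with spacing $W'|w|$, on a chord of a ball of radius $\delta M/T$. We count its points with error $O(1)$. Since $T^3/M\le Y^{-1}$, we obtain, on the coset,

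$$\Pr(z_v=z,\ z_{v'}=z')=(W'/M)^{2D}\Delta^D\Big[\Phi(z/M,z'/M)+O(Y^{O(\alpha)-1})\Big]. \tag{14}$$

Here $\Phi$ is the probability density obtained when the rows are uniform in the real balls. It is supported within $O(\delta)$ of $(z^0,z^0)$. It is a normalized product of chord lengths, so its supremum and its Hölder constant of exponent $\frac12$ are $O(Y^{O(\alpha)})$.

Insert (14) into $I(v,v')$. The result is a sum over two tuples $\zeta,\zeta'$ which agree in the slots $s,s'$. In each residue class modulo $W'\Delta$ it is a Riemann sum of mesh $O(Y^{\alpha-1})$. Therefore

$$I(v,v')=B\int p(\boldsymbol\omega,z)\,p(\boldsymbol\omega,z')\,\Phi(z,z')\,d\boldsymbol\omega\,dz\,dz'+O(Y^{O(\alpha)-1/2}),$$

where $B$ is $\nu^{-2}\Delta^D$ times the probability that $(\gamma_l\Pi(\zeta),\gamma_l\Pi(\zeta'))$ satisfies (13) when the residues are uniformly random. The integral equals $\int(p^0)^2+O(\delta)$. Summing (14) over $z'$ shows in the same way that each cross term $\mathbf E_\Theta\, c^2\sum f_{\boldsymbol\xi}(z_v)p^0(\boldsymbol\xi/Y)$ equals $\int(p^0)^2+O(\delta)+o(1)$. Hence the pair contributes

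$$O(|B-1|+\delta)+o(1) \tag{15}$$

to the average. The $O$-constant is independent of $\delta$ and $W$, and the $o(1)$ is uniform in the pair.

*The factor $B$.* Let $Q$ be the largest divisor of $\Delta$ prime to $W$. By the choice of $W'$, the primes dividing $W$ contribute exactly $1$ to $B$. Thus

$$B=Q^D\Pr(z'\equiv\varrho z+z_1 \bmod Q),$$

and $B=1$ if $Q=1$. In general, represent the residues modulo $Q$ by elements with coordinates in $\{1,\dots,Q\}$ in an integral basis. Write $z'=\gamma_l\pi_{\boldsymbol\xi}z''$. The factor $z''$ comes from $Q^{n(|S|-2)}$ equally likely tuples, and lies in a box of volume $O(Q^{n(|S|-2)})$ whose sides are all at least $Q$. By the divisor bound, it falls in any one class modulo $Q$ with probability at most $Q^{o(1)-D}$. Given $\zeta$, at most $[\mathcal O:\pi_{\boldsymbol\xi}\mathcal O+Q\mathcal O]$ classes of $z''$ satisfy the congruence. So (10), with $X=Q$, gives $B=O(Q^{1/2})$, with a constant independent of $\delta$ and $W$.

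If $Q>1$, then $Q>w_0$. For fixed $Q$ prime to $W$, the set $V$ becomes equidistributed in the projective plane over $\mathbb Z/Q$, which has at least $Q^2$ points. The limiting proportion of pairs with $Q\mid\Delta$ is therefore at most $Q^{-2}$. By (12), $\Delta^{1/2}$ is uniformly integrable as $Y\to\infty$. The upper limit of the average of $|B-1|$ is thus $O(\sum_{Q>w_0}Q^{-3/2})=O(w_0^{-1/2})$. Together with (15), this proves (9). ∎

**Proof of Theorem 1:** Necessity follows from the algebraicity of $e^C$ and the bounds $0\le C\le\log m$. It remains to solve (4). We take $k$ large, then $\varepsilon\le k^{-2}$ small, and then $Y$ large in Lemma 3. From here on, constants in $O(\cdot)$ are independent of $k$ unless marked otherwise.

Call $\xi\in\mathcal Z$ *typical* if $\psi(\xi/Y)>0$ and, for every test, every leading slot $s$ and every $s'\ne s$, the terms of (8) with this $\xi$ sum to at most $\sqrt\varepsilon\,c\,\psi(\xi/Y)$. Call $\xi$ *good* if all its conjugates under $G$ are typical. The weight $c\,\psi(\xi/Y)$ is $G$-invariant, so the elements which are not good have total weight $O_k(\sqrt\varepsilon)$.

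We sample $\zeta$ in two ways: either freely, or conditionally on one leading entry being a prescribed good element. By (8) and typicality, every entry not prescribed has a law within $O(\sqrt\varepsilon)+o(1)$, in $\ell^1$, of the discretized model law. The latter has density $\psi$, or a mixture of the densities (6), and is therefore $O(\psi)$. Hence some entry fails to be good with probability $O_k(\sqrt\varepsilon)+o(1)$. We condition further on all entries being good. For small $\varepsilon$ and large $Y$, *each entry not prescribed then has a law within $k^{-2}$ of the discretized model law.*

Let $\mathcal V$ be the finite set of vectors $a'$ in (7) which come, in any test, from tuples with all entries good. Suppose that (4) has no solution supported in $\mathcal V$. Apply Gordan's theorem of the alternative, over $\mathbb Q$, to the vectors

$$\Big(a' \bmod \mathbb Q\mathbf 1,\ \big(a_i'\log(a_i'/\Lambda'(a'))\big)_{i}\Big).$$

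It gives a linear form $\ell$ with $\ell(\mathbf 1)=0$, and homomorphisms $\lambda_i$ from the positive elements of $F$ to $\mathbb R$, such that

$$\ell(a')+\sum_ia'_i\,\lambda_i\big(a'_i/\Lambda'(a')\big)>0\qquad\text{for all }a'\in\mathcal V. \tag{16}$$

Put $b_i(\xi)=\lambda_i(N_{E/F}\,\xi)-m_i$ for good $\xi$, and $b_i(\xi)=0$ otherwise, choosing the constant $m_i$ so that $\sum b_i(\xi)\psi(\xi/Y)=0$. Let $\bar b_i(\xi)$ be the average of $b_i(\sigma\xi)$ over $\sigma\in G$. For good $\xi$ we have $\lambda_i(N_{E/\mathbb Q}\,\xi)=d(\bar b_i(\xi)+m_i)$. The constants $m_i$ cancel in the following identity:

$$\lambda_i\big(a_i'/\Lambda'(a')\big)=-j_l\lambda_i(g)+d\sum_{s\in\text{block }i}\bar b_i(\zeta_s)-\sum_{s\in\text{last }d\text{ blocks}}b_i(\zeta_s). \tag{17}$$

Here $(j_1,j_2,j_3)=(0,1,-1)$. Since (16) is strict, we may scale so that

$$\max_i\ \max\big(\|\ell\|,\ |\lambda_i(g)|,\ \sup|b_i|\big)=1. \tag{18}$$

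We shall show that all these quantities are $O(1/k)$.

By Taylor's theorem, for $|u|\le1$,

$$c\sum_\xi b_i(\xi)\varphi_u(\xi/Y)=b_i^0+\nabla_i\cdot u+O(|u|^2),\qquad\nabla_i=O(1).$$

The same expansion holds for $\bar b_i$, with the same $b_i^0$ and with $\nabla_i$ replaced by its $G$-average. The two gradients agree on $\operatorname{Log}\mathbb R_{>0}$. By (6), the expected sum of $b_i$ over the ordinary slots of a block is

$$k\,b_i^0+\nabla_i\cdot\big(k\operatorname{Log}h-\operatorname{Log}\omega_0\big)+O(1/k), \tag{19}$$

and similarly for $\bar b_i$. Here $\omega_0=\xi/Y$ if the leading entry of the block is prescribed to be $\xi$. Otherwise $\operatorname{Log}\omega_0$ is replaced by its mean $0$, and the leading slot itself contributes $O(k^{-2})$.

For $x\in A^\times$ write

$$L_i(x)=\frac dn\,\nabla_i\cdot\operatorname{Log}x=\sum_\tau\beta_{i\tau}\log|x_\tau|,$$

and let $\Xi$ be the function (5) with these $\ell$ and $\beta$. The function $b_i$, and hence $\nabla_i$, is invariant under $\operatorname{Gal}(E/F)$. This group permutes transitively the places above each $\tau$, so $\nabla_i=O(\|\beta\|)$.

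Divide (16) by $M$ and take expectations. Since (17) is $O(k)$, replacing the coefficients $a'/M$ by $a$ costs $O(k\varepsilon)=O(1/k)$. The terms $k\,b_i^0$ from (19) cancel in (17). With no entry prescribed we obtain, for every test,

$$\Xi(a)-j_l\sum_ia_i\big(\lambda_i(g)-L_i(g)\big)\ge-O(1/k). \tag{20}$$

Each $a\in\mathcal T$ occurs either with $j_l=0$ or with both $j_l=1$ and $j_l=-1$. Hence $\Xi\ge-O(1/k)$ on $\mathcal T$, and Lemma 2 shows that $\ell$, $\beta$ and the $\nabla_i$ are $O(1/k)$. Returning to (20), we get $\sum a_i\lambda_i(g)=O(1/k)$ for all $a\in\mathcal T$ with $\Lambda_{\tau_1}(a)<0$. These vectors span $\mathbb R^4$, so $\lambda_i(g)=O(1/k)$.

Now prescribe a good $\xi$ as a leading entry, first in one of the last $d$ blocks and then in block $i$. All the other terms in the expectation of (16) together are now $O(1/k)$. The two choices therefore give

$$\sum_ia_ib_i(\xi)\le O(1/k)\quad(a\in\mathcal T),\qquad\bar b_i(\xi)\ge-O(1/k)\quad(i=1,\dots,4).$$

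The $n$ numbers $\sum_ia_ib_i(\sigma\xi)$, $\sigma\in G$, are thus each at most $O(1/k)$, while their average is at least $-O(1/k)$. So each is $O(1/k)$ in absolute value. Since $\mathcal T$ spans $\mathbb R^4$, it follows that $\sup|b_i|=O(1/k)$.

For large $k$ this contradicts (18). Hence (4) has a solution, and the theorem is proved. ∎
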